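# Minimum Congestion Redundant Broadcast in Networks with Random Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study broadcasting in an undirected network whose links fail independently, each with its own probability. Every message is assigned a set of links, and with probability at least $1-\epsilon$ all these sets must simultaneously keep the nodes connected. The objective is to minimize the maximum link load. Fotakis and Spirakis treated networks with two nodes. We give a deterministic polynomial-time 10-approximation algorithm for every network with identical link capacities, for arbitrary failure probabilities, message sizes and $\epsilon$. For related capacities and $\epsilon\le 1/2$, we prove a necessary condition of Tutte–Nash-Williams type, which is sufficient up to constant factors if every message fits on every link. For unit size messages, it gives a constant ratio provided that, at the optimal congestion, no link can carry more than a small constant fraction of the messages. Without this restriction, approximation is $\#\mathcal P$-hard.

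The first algorithm rests on a packing theorem: if an assignment of positive reliability places at most a $1/(5\nu)$ fraction of the traffic on each link, then one can find $\nu$ link-disjoint subnetworks that are jointly at least as reliable. We also show that the probability of connectivity is monotone in the weights of the cuts. For $\epsilon\le1/2$ and any $\gamma>0$, this gives a randomized algorithm that finds a subnetwork with $\mathsf{OPT}+O(\sqrt{n\,\mathsf{OPT}})$ links and failure probability at most $(1+\gamma)\epsilon$. Here $n$ is the number of nodes, and $\mathsf{OPT}$ is the least number of links with failure probability at most $\epsilon$.

**Keywords:** Approximation algorithms, redundant assignments, network reliability, spanning tree packing.

## 1 Introduction

A system built from unreliable components can be protected by replication, but the replicas compete for the same resources. When faults are random, the designer must decide both how much to replicate and which replicas should share their risk of failure.

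Suppose, for instance, that several messages must reach every node of a network. If the links never fail, each message needs one spanning tree. If links fail at random, each message needs a denser subnetwork, and the load grows. Moreover, overlapping subnetworks fail in a correlated way, and even the reliability of a single subnetwork is $\#\mathcal P$-hard to compute. We ask for the smallest congestion at which all the messages reach all the nodes with probability at least $1-\epsilon$.

Fotakis and Spirakis [1] introduced this problem, Minimum Fault-Tolerant Congestion, for parallel channels between two nodes. They gave a 4-approximation algorithm for identical capacities, and a logarithmic ratio for related capacities and unit size messages. They asked for a non-trivial lower bound for related capacities. They also proposed the problem of finding a smallest subgraph that stays connected with probability $1-\epsilon$.

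Their strategy is to divide the channels into disjoint groups and treat each group as one reliable channel. Our main result is that disjoint groups are within a constant factor of optimal in every network with identical capacities, and can be computed. Suppose that some assignment, with arbitrary overlaps and positive reliability, loads no link with more than a $1/(5\nu)$ fraction of the traffic. Then our algorithm finds $\nu$ disjoint subnetworks that are jointly at least as reliable (Theorem 4.2). This gives a deterministic 10-approximation algorithm that meets the fault-tolerance constraint exactly (Theorem 5.1).

For related capacities and $\epsilon\le 1/2$, let link $e$ fail with probability $f_e$ and be allowed a fraction $a_e$ of the traffic. The problem is governed by the sums
$$\sum_{e\text{ crossing }P} a_e\min\left\{1,\frac{\ln(1/f_e)}{\ln\big(|P|/(\epsilon a_e)\big)}\right\},$$
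where $P$ ranges over the partitions of the nodes. A fault-tolerant assignment requires every sum to be at least $|P|/32$. Conversely, if every sum is at least $15|P|$ and every message fits on every link, we construct one that exceeds the allowed loads by a factor of at most 4 (Theorem 6.1). For unit size messages, this gives a constant ratio when no link can carry more than $1/480$ of the messages at the optimal congestion. Some restriction is necessary (Proposition 2.2).

Finally, for $\epsilon\le 1/2$ and arbitrary failure probabilities, we approximate the smallest reliable subgraph within an additive $O(\sqrt{n\,\mathsf{OPT}})$, allowing failure probability $(1+\gamma)\epsilon$ (Theorem 7.1). The ratio is always constant, and it tends to 1 if the failure probabilities are bounded away from zero. The key is a comparison principle: if link $e$ has weight $\ln(1/f_e)$, then a network with heavier cuts is more reliable (Theorem 3.1).

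We know of no earlier constant ratio for the congestion problem in general networks. Without faults, the number of disjoint spanning trees is given by the theorem of Tutte [2] and Nash-Williams [3], which is applied to broadcasting in [4]. Random partitions of the links, as in [5], lose a logarithmic factor. Reliability was bounded in terms of cuts by Lomonosov and Polesskii [6, 7], and Karger [8] gave an approximation scheme for the probability of disconnection. Feng, Guo and Zhang [9] sparsify a network for reliability by contraction, which does not produce a subgraph. The worst-case analogue of the subgraph problem is studied in [10, 11].

We use the spectral rounding of Lau and Zhou [11], Finner's inequality [12], and the Lorentzian polynomials of Brändén and Huh [13]. Lemma 4.1 adapts the extreme point rounding of [14, 15] to spanning trees. The lower bound in Section 6.1 uses the weighted second moment method, as in [16].

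Section 2 defines the problems, and Section 3 compares the reliability of networks. Section 4 proves the packing theorem. Sections 5 and 6 treat identical and related capacities, Section 7 treats sparse subgraphs, and Section 8 lists open problems.

## 2 Notation and Definitions

A network is an undirected multigraph $G=(V,E)$ with $n\ge2$ nodes. Link $e$ has an integer capacity $c_e\ge1$ and fails independently with rational probability $f_e\in(0,1)$. Its *weight* is $w_e=\ln(1/f_e)$. For $K\subseteq E$, $\Pr[K]$ is the probability that the active links of $K$ connect $V$. For any weights $w\ge0$, $R(w)$ is the probability that the network is connected when link $e$ fails with probability $\exp(-w_e)$. We put
$$g(t)=-\ln(1-\exp(-t)),$$
a function that decreases to $0$ on $(0,\infty)$.

The links inside a node set $X$ form $E[X]$, and those leaving it form $\delta(X)$. A partition $P$ of $V$ always has at least two parts, and $\delta(P)$ is the set of links between its parts. We write $y(K)=\sum_{e\in K}y_e$. Contraction keeps parallel links and deletes loops.

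The convex hull of the spanning trees is
$$\mathsf{ST}(G)=\{y\ge0:\ y(E)=n-1,\ \ y(E[X])\le|X|-1\text{ for all }X\ne\emptyset\}.$$
Submodular minimization allows us, in polynomial time, to separate over this polytope, to find minimal sets with $|X|\ge 2$ whose constraint is tight, and to maximize $y(E[X])/(|X|-1)$ for any $y\ge 0$ [17].

### 2.1 Minimum Fault-Tolerant Congestion

Let $M$ be a set of $m$ messages with positive integer sizes $s_j$, total size $S$, and largest size $s_{\max}$. An assignment is a function $\phi:M\to2^E$. Link $e$ *carries* the amount $\sum_{j:e\in\phi(j)}s_j$. The reliability $\Pr[\phi]$ is the probability that, for all $j$ simultaneously, the active links of $\phi(j)$ connect $V$.

**Definition 2.1. (Minimum Fault-Tolerant Congestion)**

INSTANCE: A network, a set of messages, and a rational $\epsilon\in(0,1)$, with the promise that $\Pr[E]\ge1-\epsilon$.

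FEASIBLE SOLUTION: A $(1-\epsilon)$-fault-tolerant assignment, that is, one with $\Pr[\phi]\ge1-\epsilon$.

OBJECTIVE: Minimize $\mathsf{Cong}(\phi)=\max_e\sum_{j:e\in\phi(j)}s_j/c_e$.

The optimum is denoted by $\mathsf{Cong}^\star$. Capacities are *identical* if all equal 1, and *related* in general. The problem of [1] is the case $n=2$. It is shown there that fault-tolerant partition into two groups is $\mathcal{NP}$-complete. Taking two unit size messages, it follows that any ratio below 2 is $\mathcal{NP}$-hard to achieve, even for identical capacities. Related capacities are much harder.

**Proposition 2.2.** *For related capacities, approximating $\mathsf{Cong}^\star$ within a factor of $2^n$ is $\#\mathcal P$-hard under Turing reductions, even for one message and $\epsilon\le1/2$.*

*Proof.* Let $G_0$ be a connected graph with $h$ links, all with failure probability $f\le1/(10h)$. Its reliability $R_0$ is at least $0.9$. Attach a new node by two links of failure probability $1/4$. Give one of them capacity 1, and give all other links capacity $2^{n+1}$.

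For $\rho\in[0.9,1]$, set $1-\epsilon=3\rho/4$. The instance is feasible, since $0.9\cdot 15/16>3/4$. The link of capacity 1 can be avoided exactly when $R_0\ge\rho$, so the approximation decides this inequality. Binary search determines $R_0$. Interpolation over $h+1$ values of $f$ then gives the reliability polynomial of $G_0$, which is $\#\mathcal P$-hard to compute [18]. □

### 2.2 Minimum Fault-Tolerant Certificate

**Definition 2.3. (Minimum Fault-Tolerant Certificate)**

INSTANCE: A network and a rational $\epsilon\in(0,1)$, with the promise that $\Pr[E]\ge1-\epsilon$.

FEASIBLE SOLUTION: A set $K\subseteq E$ with $\Pr[K]\ge1-\epsilon$.

OBJECTIVE: Minimize $|K|$.

The optimum is denoted by $\mathsf{OPT}$. Clearly $\mathsf{OPT}\ge n-1$.

## 3 Comparing the Reliability of Networks

Two networks on the same nodes can be given a common link set by adding links of weight zero.

**Theorem 3.1.** *If $w'(\delta(X))\ge w(\delta(X))$ for every $X\subseteq V$, then $R(w')\ge R(w)$.*

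*Proof.* For a cut $\{X,V\setminus X\}$, let $\pi_w(X)$ be the probability that the components of the active graph are exactly $X$ and $V\setminus X$. The derivative $\partial R/\partial w_e$ is $\exp(-w_e)$ times the probability that $e$ is pivotal for connectivity. Pivotality is independent of the state of $e$, so this is the probability that $e$ is pivotal and has failed. That happens exactly when the active graph has two components and $e$ joins them. Hence
$$\frac{\partial R}{\partial w_e}=\sum_{\{X,V\setminus X\}:\ e\in\delta(X)}\pi_w(X).$$
Along the segment $w^t=(1-t)w+tw'$, we obtain
$$\frac{d}{dt}R(w^t)=\sum_{\{X,V\setminus X\}}\pi_{w^t}(X)\,\big(w'(\delta(X))-w(\delta(X))\big)\ge0.\qquad\square$$

The second tool is a consequence of [13].

**Lemma 3.2.** *For a connected network, $R(w)$ is log-concave on $w\ge0$.*

*Proof.* Let $A$ be the set of vectors $\alpha\in\mathbb N^E$ whose support connects $V$. Regard $e$ as active when a Poisson variable of mean $w_e$ is positive. Then
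$$\exp(w(E))\,R(w)=\sum_{\alpha\in A}\frac{w^\alpha}{\alpha!}.$$

For $d\ge n$, let $J_d=\{(\alpha_0,\alpha)\in\mathbb N\times A:\alpha_0+|\alpha|=d\}$. This is the Minkowski sum of the set of spanning tree vectors and the set of all non-negative integer vectors of sum $d-n+1$. Both sets are M-convex, so $J_d$ is M-convex [19]. The exponential generating polynomial of an M-convex set is Lorentzian, and therefore log-concave on the positive orthant [13, Theorems 3.10 and 2.30].

In the polynomial of $J_d$, set the variable of $\alpha_0$ to $d$, and multiply by $d!/d^d$. We obtain the log-concave function
$$\sum_{\alpha\in A,\ |\alpha|\le d}\frac{w^\alpha}{\alpha!}\cdot\frac{d(d-1)\cdots(d-|\alpha|+1)}{d^{|\alpha|}}.$$
By dominated convergence, it tends to $\exp(w(E))R(w)$ as $d\to\infty$. Thus $R$ is log-concave for $w>0$, and for $w\ge0$ by continuity. □

We need the following two bounds. The first is the upper bound of [6], and the second can also be obtained from the random process of [7].

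**Corollary 3.3.**

*(a) Let $T$ be any tree on $V$, and let $\lambda_1,\dots,\lambda_{n-1}$ be the $w$-weights of the cuts defined by its edges. Then $-\ln R(w)\ge\sum_i g(\lambda_i)$.*

*(b) If $w\ge\theta y$ for some $\theta>0$ and $y\in\mathsf{ST}(G)$, then $-\ln R(w)\le(n-1)g(\theta)$.*

*Proof.* (a) Give the $i$-th edge of $T$ weight $\lambda_i$. A link of $\delta(X)$ lies in the cut of every edge on the tree path between its ends, and one of these edges leaves $X$. So every cut is at least as heavy in $T$ as in $G$. The reliability of $T$ is $\prod_i(1-\exp(-\lambda_i))$, and Theorem 3.1 applies.

(b) Equality holds when $w$ is $\theta$ times the vector of a spanning tree. Apply Lemma 3.2 and monotonicity. □

*Remark.* Theorem 3.1 shows that cut sparsifiers also preserve reliability, up to a rescaling of the weights. By [20], for $0<\gamma<1$ every network has weights $w'$ supported on $O(n/\gamma^2)$ links such that $R((1-\gamma)tw)\le R(tw')\le R((1+\gamma)tw)$ for all $t>0$.

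## 4 Partition of Identical Capacity Links

Our algorithm repeatedly finds a dense set of nodes, divides the links inside it among the groups, and contracts it. One step is provided by the following lemma, which is proved in Section 4.1.

**Lemma 4.1.** *Let $G$ be a multigraph with $k\ge2$ nodes, and let $\nu\ge1$ and $\sigma\ge2$ be integers. Let each link have a rational value $v_e\in(0,1]$ and an integer multiplicity $b_e\in[1,\nu]$, with*
$$\sum_e b_ev_e\ge\sigma\nu(k-1).$$
*In time polynomial in $\nu$ and the input size, one can find a node set $U$ with $|U|\ge2$, and sets $H_1,\dots,H_\nu\subseteq E[U]$, such that:*

1. *every link $e$ belongs to at most $b_e$ of the sets;*
2. *for every $i$, some $y\in\mathsf{ST}(G[U])$ supported on $H_i$ satisfies $(\sigma-1)y_e\le v_e$ for all $e$.*

The algorithm Split and Contract appears in Figure 1. In each iteration it truncates the weights at a threshold $\theta$. As with the over-reliable channels of [1], a very reliable link can serve only one group and must not be counted as several.

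> **Algorithm Split and Contract (SC)**
>
> **Input:** A network and an integer $1\le\nu\le|E|$.
>
> **Output:** Disjoint link sets $K_1,\dots,K_\nu$ and a number $\Gamma$.
>
> (1) Compute rationals $w'_e$ with $(1-\frac1{2n})w_e\le w'_e\le w_e$. Set all $K_i=\emptyset$ and $\Gamma=0$.
>
> (2) While the current graph has $k\ge2$ nodes:
>
> - (2.1) If it has fewer than $2\nu(k-1)$ links, abort.
> - (2.2) Find the largest $\theta>0$ for which the values $v_e=\min\{1,w'_e/\theta\}$ of its links sum to $2\nu(k-1)$.
> - (2.3) Apply Lemma 4.1 with $\sigma=2$ and all $b_e=1$.
> - (2.4) Add each $H_i$ to $K_i$, add $(|U|-1)g(\theta)$ to $\Gamma$, and contract $U$.

**Fig. 1.** The algorithm Split and Contract.

**Theorem 4.2.** *SC runs in deterministic polynomial time. Unless it aborts, its output satisfies*
$$\prod_{i=1}^\nu\Pr[K_i]\ge\exp(-\nu\Gamma).\tag{1}$$
*Let $\phi$ be an assignment of any set of messages such that $\Pr[\phi]>0$ and no link carries more than $S/(5\nu)$. Then SC does not abort, and*
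$$-\ln\Pr[\phi]\ge(1+2/n)\,\nu\Gamma.\tag{2}$$
*In particular, $\prod_i\Pr[K_i]\ge\Pr[\phi]$.*

*Proof.* **Feasibility:** The links used in an iteration disappear when $U$ is contracted. Hence the sets $H_i$, over all iterations, are disjoint. Since $w_e\ge\theta v_e$, Lemma 4.1 and Corollary 3.3(b) show that the active links of $H_i$ connect $U$ with probability at least $\exp(-(|U|-1)g(\theta))$. If this happens in every iteration, the active links of $K_i$ connect $V$. Independence gives (1).

**Performance:** Choose a random message $j$ with probability $s_j/S$, and write $\mathbf E$ for the expectation over $j$. Each link belongs to $\phi(j)$ with probability at most $1/(5\nu)$.

Consider an iteration. The $k$ current nodes form a partition $P$ of $V$, and the current links are $\delta(P)$. Since $\Pr[\phi]>0$, every $\phi(j)$ contains at least $k-1$ of these links. Taking expectations gives $|\delta(P)|\ge5\nu(k-1)$, so SC does not abort.

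To prove (2), we first separate the messages. Finner's inequality [12] states the following. Suppose that each event $A_j$ depends only on the links of $\phi(j)$, and that the numbers $x_j>0$ satisfy $\sum_{j:e\in\phi(j)}x_j\le1$ for every $e$. Then $\Pr[\bigcap_jA_j]\le\prod_j\Pr[A_j]^{x_j}$. With $x_j=5\nu s_j/S$, it gives
$$-\ln\Pr[\phi]\ge5\nu\,\mathbf E\big[-\ln\Pr[\phi(j)]\big].\tag{3}$$

Let $T_j$ be a Gomory–Hu tree [17] of the graph $(V,\phi(j))$ with weights $w$. Each edge of $T_j$ is labelled by the weight of the cut that it defines. The minimum cut between any two nodes equals the least label on their tree path. Let $N_j(t)$ count the labels smaller than $t$. By Corollary 3.3(a),
$$-\ln\Pr[\phi(j)]\ge\int_0^\infty N_j(t)\,|g'(t)|\,dt.\tag{4}$$

We next show that every iteration forces many small labels. Let $P$, $k$ and $\theta$ belong to one iteration, and put $u_e=\min\{1,w_e/\theta\}$. Since $k-1\le k(1-\frac1{2n})^2$, steps (1) and (2.2) give
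$$u(\delta(P))\le\frac{2\nu(k-1)}{1-\frac1{2n}}\le2\nu k\left(1-\frac1{2n}\right).$$

Call a part $X$ of $P$ *light* for $j$ if $w(\phi(j)\cap\delta(X))<\theta$, and let $\ell_j$ be the number of light parts. Any other part has $u(\phi(j)\cap\delta(X))\ge1$. Every link of $\delta(P)$ meets two parts, so $k-\ell_j\le2u(\phi(j)\cap\delta(P))$. Therefore
$$\mathbf E[\ell_j]\ge k-\frac{2\,u(\delta(P))}{5\nu}\ge\frac k5\left(1+\frac2n\right).$$

Select one node from each light part and, if $\ell_j<k$, one node from another part. Any two selected nodes are separated in $\phi(j)$ by a cut of weight less than $\theta$. They therefore lie in different components when the edges with labels below $\theta$ are removed from $T_j$. Thus $N_j(\theta)\ge\min\{\ell_j,k-1\}\ge\ell_j(k-1)/k$, and
$$\mathbf E[N_j(\theta)]\ge\frac{k-1}{5}\left(1+\frac2n\right).\tag{5}$$

Finally, let $N(t)$ be the sum of $|U|-1$ over the iterations with $\theta\le t$, so that
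$$\Gamma=\int_0^\infty N(t)\,|g'(t)|\,dt.$$
If $N(t)>0$, consider the first iteration with $\theta\le t$. It has $k-1\ge N(t)$, because the numbers $|U|-1$ of this and all later iterations sum to $k-1$. Since $N_j(t)\ge N_j(\theta)$, inequality (5) yields
$$\mathbf E[N_j(t)]\ge\tfrac15(1+2/n)\,N(t)\qquad\text{for all }t>0.$$
Together with (3) and (4), this proves (2).

**Complexity:** There are fewer than $n$ iterations. After sorting the weights, step (2.2) reduces to a linear equation in $1/\theta$, so $\theta$ is a rational of polynomial length. The number $\Gamma$ is stored as the list of its terms. Since $\theta\le w(E)$, it can be evaluated to any inverse polynomial relative error in polynomial time. □

### 4.1 The Proof of Lemma 4.1

*Proof.* Choose $U$ with $|U|\ge2$ to maximize
$$\rho=\frac{\sum_{e\in E[U]}b_ev_e}{|U|-1}.$$
Then $\rho\ge\sigma\nu$, and by maximality the vector $(b_ev_e/\rho)_{e\in E[U]}$ belongs to $\mathsf{ST}(G[U])$. Taking $\nu$ copies of it shows that the following polytope is non-empty:
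$$y^1,\dots,y^\nu\in\mathsf{ST}(G[U]),\qquad y^i_e\le\frac{v_e}\sigma,\qquad\sum_{i}y^i_e\le\frac{b_ev_e}\sigma.\tag{6}$$
Compute a vertex of (6) by the ellipsoid method. Call a pair $(e,i)$ *full* if $y^i_e=v_e/\sigma$, and *fractional* if $0<y^i_e<v_e/\sigma$.

For each $i$, we divide $E[U]$ into *blocks*. Starting from $G[U]$, take an inclusion-minimal node set $X$ with $|X|\ge2$ and $y^i(E[X])=|X|-1$. Make the subgraph induced by $X$ a block, contract $X$, and repeat until one node remains.

Every tree in a convex decomposition of $y^i$ induces a spanning tree on $X$. Hence $y^i$ restricts to points of the spanning tree polytopes of the block and of the contracted graph, and the process can continue. By minimality, the constraints of the proper subsets of a block with at least two nodes are strict. Conversely, spanning trees of the blocks unite into a spanning tree of $G[U]$. So any points in the spanning tree polytopes of the blocks combine into a point of $\mathsf{ST}(G[U])$.

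Form a bipartite graph with the links on one side and the blocks of all indices on the other. For every fractional pair $(e,i)$, join $e$ to the block of index $i$ that contains it. This graph is a forest. Otherwise, alternately add and subtract a small amount along a cycle. The sum in each block and the sum $\sum_i y_e^i$ for each link remain unchanged. Both signs of the perturbation therefore satisfy (6), which is impossible at a vertex.

Root every non-trivial tree of the forest at a block. Place $e$ in $H_i$ if $(e,i)$ is full, or if the parent of $e$ is a block of index $i$. A link has at most $b_e$ full pairs, and at most $b_e-1$ if it also has a fractional pair. This proves the first property.

In a block of index $i$, the set $H_i$ misses at most one link of the support of $y^i$, namely the parent $e$ of the block. View the restriction of $y^i$ to the block as the marginals of a random spanning tree. If the block has a parent $e$, condition this tree on avoiding $e$. The condition has probability at least $1-1/\sigma$. So the new marginals are supported on $H_i$, and the marginal of any link $h$ is at most
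$$\frac{y^i_h}{1-1/\sigma}\le\frac{v_h}{\sigma-1}.$$
Combining the blocks proves the second property. □

## 5 Assignments on Identical Capacity Links

Put $B=-\ln(1-\epsilon)$. The algorithm SC-LS works as follows.

1. It accepts $\nu=1$, with $K_1=E$.
2. For each $\nu=2,\dots,|E|$, it runs SC. If SC does not abort, it computes a rational between $\nu\Gamma/B$ and $(1+2/n)\nu\Gamma/B$, and accepts $\nu$ if this rational is at most 1.
3. For the largest accepted $\nu$, it distributes the messages among $K_1,\dots,K_\nu$ by List Scheduling, always choosing a least loaded group. Each message is assigned all the links of its group.

**Theorem 5.1.** *SC-LS is a deterministic polynomial-time 10-approximation algorithm for Minimum Fault-Tolerant Congestion in any network with identical capacities, for arbitrary failure probabilities, message sizes and $\epsilon\in(0,1)$. If it uses $\nu$ groups, its ratio is at most $6+4/\nu$.*

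*Proof.* The output is feasible by the promise if $\nu=1$, and by (1) otherwise. Applying (2) to an optimal assignment shows that every positive integer up to $S/(5\,\mathsf{Cong}^\star)$ is accepted. All these integers are tried, since $\mathsf{Cong}^\star\ge S/|E|$. Hence $S<5(\nu+1)\mathsf{Cong}^\star$. Also $s_{\max}\le\mathsf{Cong}^\star$. List Scheduling therefore gives congestion at most
$$\frac S\nu+\left(1-\frac1\nu\right)s_{\max}\le\left(6+\frac4\nu\right)\mathsf{Cong}^\star.\qquad\square$$

*Remark.* The same algorithm approximates the network version of Maximum Fault-Tolerant Partition [1]. Suppose that $\nu^\star$ disjoint link sets are jointly $(1-\epsilon)$-fault-tolerant. Assigning one unit size message to each shows that SC-LS finds at least $\max\{1,\lfloor\nu^\star/5\rfloor\}$ such sets.

## 6 Assignments on Related Capacity Links

Give each link a rational *share* $a_e\in(0,1]$ of the total traffic. For a partition $P$ with $k$ parts, define
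$$\theta_e=\ln\frac{k}{\epsilon a_e},\qquad u_e=\min\left\{1,\frac{w_e}{\theta_e}\right\},\qquad C_a(P)=\sum_{e\in\delta(P)}a_eu_e.$$
We call $C_a(P)$ the *effective capacity* of $P$. Without faults, all $u_e$ would equal 1, and $C_a(P)\ge|P|-1$ would be the condition of [2, 3] for a fractional packing of spanning trees.

**Theorem 6.1.** *Let $\epsilon\le1/2$.*

*(a) If there is a $(1-\epsilon)$-fault-tolerant assignment in which every link $e$ carries at most $a_eS$, then $C_a(P)\ge|P|/32$ for every partition $P$.*

*(b) Suppose that $s_{\max}\le a_eS$ for every $e$. A deterministic polynomial-time algorithm finds either a partition with $C_a(P)<15|P|$, or a $(1-\epsilon)$-fault-tolerant assignment in which every link $e$ carries at most $4a_eS$.*

The two parts are proved in Sections 6.1 and 6.2. We first derive their consequences for approximation.

**Corollary 6.2.** *For related capacities, unit size messages and $\epsilon\le1/2$, the following can be computed in deterministic polynomial time.*

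*(a) If $\mathsf{Cong}^\star\cdot\max_ec_e\le m/480$, a $(1-\epsilon)$-fault-tolerant assignment of congestion at most $1920\,\mathsf{Cong}^\star$.*

*(b) In every case, a $(1-\epsilon)$-fault-tolerant assignment of congestion at most $4\,\mathsf{Cong}^\star$ in the network where each link is replaced by 480 independently failing copies. Here $\mathsf{Cong}^\star$ refers to the original network.*

*Proof.* Try the polynomially many candidates $\Lambda=i/c_e$, $1\le i\le m$, for $\mathsf{Cong}^\star$, and keep the best assignment found. For each candidate, put $a_e=\min\{1,\lfloor\Lambda c_e\rfloor/m\}$ and delete the links with $a_e=0$. Every remaining link can carry a message.

For $\Lambda=\mathsf{Cong}^\star$, Theorem 6.1(a) gives $C_a(P)\ge|P|/32$ for all $P$. In case (a), the shares $480a_e$ are at most 1, and $C_{480a}(P)\ge480\,C_a(P)\ge15|P|$. In case (b), copying the links multiplies $C_a(P)$ by 480. In both cases Theorem 6.1(b) must return an assignment. □

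### 6.1 A Lower Bound on Minimum Fault-Tolerant Congestion

*Proof of Theorem 6.1(a).* Let $\phi$ respect the shares, and suppose that $C_a(P)<k/32$, where $k=|P|$. Choose a message $j$ with probability $s_j/S$ and, independently, a uniform part $X$ of $P$. Put $D=\phi(j)\cap\delta(X)$. If all the links of some possible value of $D$ fail, then $\phi$ fails.

A link $e$ belongs to $D$ with probability at most $2a_e/k$, so the expectation of $u(D)$ is less than $1/16$. Let $\mu$ be the distribution of $D$ conditioned on $u(D)<1/8$. By Markov's inequality, the condition has probability at least $1/2$. Hence $e$ belongs to a sample of $\mu$ with probability at most $4a_e/k$. Every link in such a sample has $u_e<1$, and so $w_e=u_e\theta_e$.

Consider the following function of the random faults:
$$Z=\sum_D\mu(D)\exp(w(D))\,\mathbf 1[\text{all links of }D\text{ fail}].$$
Its mean is 1. Its second moment is the expectation of $\exp(w(D\cap D'))$ for independent samples $D,D'$ of $\mu$. Since $u(D)<1$, convexity of the exponential gives
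$$\exp\Big(\sum_{e\in D\cap D'}u_e\theta_e\Big)\le1+\sum_{e\in D\cap D'}u_e\exp(\theta_e).$$
For fixed $D$, the expectation of the right side over $D'$ is at most
$$1+\sum_{e\in D}u_e\cdot\frac k{\epsilon a_e}\cdot\frac{4a_e}k<1+\frac1{2\epsilon}\le\frac1\epsilon.$$
By the Cauchy–Schwarz inequality, $\Pr[Z>0]>\epsilon$. Thus $\phi$ is not $(1-\epsilon)$-fault-tolerant. □

### 6.2 Constructing the Assignment

*Proof of Theorem 6.1(b).* We again contract one node set at a time. Let the current nodes form a partition $P$ with $k\ge2$ parts. Compute rationals $v_e\in[\frac{14}{15}u_e,u_e]$ for $e\in\delta(P)$. If $\sum_e a_ev_e<14k$, return $P$. Otherwise, put
$$\theta=\ln(k/\epsilon),\qquad\nu=\min\{k,\lfloor S/s_{\max}\rfloor\}.$$
By List Scheduling, divide the messages into $\nu$ *batches*, each of size at most $2S/\nu$.

Call a link *wide* if $a_e\ge1/(2\nu)$, and *narrow* otherwise. A wide link receives the multiplicity $b_e=\lceil\nu a_e\rceil\le2\nu a_e$. If $\nu<k$, then every $a_e\ge s_{\max}/S>1/(\nu+1)$, and all links are wide. So narrow links occur only when $\nu=k$.

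We combine narrow links by two applications of Next Fit, in the spirit of the effective channels of [1]. Fix a pair of current nodes, and list the narrow links between them by non-increasing share. Cut the list into *bundles* $B_1,\dots,B_q$, closing each as soon as its total value reaches 1, and discard the remainder. Let $\alpha_i$ be the smallest share in $B_i$, and put $\alpha_0=1/(2k)$.

Every share in $B_i$ is at most $\alpha_{i-1}$, and $1\le v(B_i)<2$. Summing over the narrow links of the pair, including the remainder, we obtain
$$\sum_e a_ev_e\le2\sum_{i=0}^q\alpha_i.\tag{7}$$
Also $w(B_i)\ge\sum_{e\in B_i}v_e\theta_e\ge\ln(k/(\epsilon\alpha_{i-1}))$. So all the links of $B_i$ fail with probability at most $\epsilon\alpha_{i-1}/k$.

Next, cut the sequence of bundles into *runs*, closing each as soon as its numbers $\alpha_i$ sum to at least $1/k$, and discard the remainder. Call a run active if each of its bundles has an active link. Within a run, both $\sum\alpha_i$ and $\sum\alpha_{i-1}$ are less than $3/(2k)$. So a run is inactive with probability at most $\epsilon/k=\exp(-\theta)$.

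We treat each run as one link of value 1 and multiplicity 1. If the pair has $r$ runs, then $\sum_{i\ge1}\alpha_i\le3r/(2k)+1/k$. By (7),
$$\frac rk\ge\frac13\sum_e a_ev_e-\frac1k.$$

Consider the multigraph formed by the wide links and the runs. Its links fail independently, and each has weight at least $\theta$ times its value. There are $k(k-1)/2$ pairs of nodes, so in this multigraph
$$\frac1\nu\sum_e b_ev_e\ge\frac{14k}3-\frac{k-1}2\ge4(k-1).$$
Apply Lemma 4.1 with $\sigma=4$, and send the $i$-th batch over $H_i$. A wide link of $H_i$ carries the whole batch. In a run of $H_i$, each message of the batch is assigned all the links of one bundle. The bundles are filled in order, and we leave $B_l$ once it carries at least $2\alpha_lS$. The whole batch fits, since these thresholds sum to at least $2S/k$. Then contract $U$ and repeat.

**Performance:** Every link is used in at most one iteration. A wide link carries at most $b_e\cdot2S/\nu\le4a_eS$. A link $e$ of a bundle $B_l$ carries at most $2\alpha_lS+s_{\max}\le3a_eS$.

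**Feasibility:** By Corollary 3.3(b), the active links and runs of $H_i$ fail to connect $U$ with probability at most $(|U|-1)\exp(-3\theta)$. There are at most $k$ batches, so an iteration fails with probability at most $(|U|-1)\epsilon^3/k^2$. The iteration reduces $k$ by $|U|-1$. Hence these bounds sum to at most $\epsilon^3\sum_{i\ge2}i^{-2}<\epsilon$. If no iteration fails, the active links of every message connect $V$.

**Complexity:** There are fewer than $n$ iterations, and $\nu\le n$ in each of them. □

## 7 Connectivity Certificates

Lemma 3.2 provides a convex relaxation of Minimum Fault-Tolerant Certificate. By Theorem 3.1, any rounding that does not decrease the cuts also does not decrease the reliability.

**Theorem 7.1.** *Let $\epsilon\le1/2$ and $0<\gamma\le1$, and let the failure probabilities be arbitrary. There is a randomized algorithm, polynomial in the input size and $1/\gamma$, that with probability at least $2/3$ returns a set $K\subseteq E$ with*
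$$\Pr[K]\ge1-(1+\gamma)\epsilon\qquad\text{and}\qquad|K|\le\mathsf{OPT}+O\big(\sqrt{n\,\mathsf{OPT}}\big)=O(\mathsf{OPT}).$$
*The implied constants are absolute.*

We use two known results.

- Karger [8, Theorem 3.1] gives a fully polynomial randomized approximation scheme for the probability of disconnection, for arbitrary link failure probabilities.
- Lau and Zhou [11, Theorem 1.8] consider vectors $p_e\in\mathbb R^d$ and numbers $x_e\in[0,1]$ with $\sum_e x_ep_ep_e^{\mathsf T}=I$. For $\beta\in(0,1/4)$, their randomized polynomial-time algorithm returns $z_e\in\{0,1\}$. With probability $1-\exp(-\Omega(d))$, these satisfy $\sum_e z_ep_ep_e^{\mathsf T}\succeq I$ and $\sum_e z_e\le(1+6\beta)\sum_e x_e+15d/\beta$.

*Proof.* It suffices to obtain failure probability $(1+2\gamma)\epsilon$ for $\gamma\le1/2$. Put $L=|E|$, and let $W\ge1$ be an integer upper bound on the weights, polynomial in the input size. For $x\in[0,1]^E$, let $q(x)$ be the probability of disconnection under the weights $w_ex_e$. We claim that, for all links $e$ and $h$,
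$$|\partial_eq|\le w_e\,q,\qquad|\partial_e\partial_hq|\le W^2q.\tag{8}$$

Indeed, $-\partial_eq/w_e$ is the probability that $e$ has failed and is pivotal, which is at most $q$. Also $\partial_e^2q=-w_e\partial_eq$. For $e\ne h$, let $q_{00},q_{01},q_{10},q_{11}$ be the probabilities of disconnection conditioned on the states of $e$ and $h$, where 0 denotes failure. Then
$$\partial_e\partial_hq=w_ew_h\Pr[e\text{ and }h\text{ fail}]\,(q_{00}-q_{01}-q_{10}+q_{11}).$$
By monotonicity, the last factor has absolute value at most $q_{00}$. This proves (8).

The same argument shows that changing every weight by at most $\tau$ changes the probability of disconnection by a factor of at most $\exp(\tau L)$. In particular, we can apply Karger's scheme to rounded probabilities in order to estimate $q$.

**The fractional solution:** Put $N=\lceil128LW^2/\gamma\rceil$ and $\eta=\gamma/(256LN)$. Let $\tilde q$ denote an estimate of $q$ with relative error at most $\eta$. By repetition, we may assume that all of polynomially many estimates are accurate with probability at least $9/10$. Start from $x=\mathbf 1$ and repeat the following.

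1. If $\tilde q(x)\le(1+\gamma/2)\epsilon$, decrease any positive coordinate by $1/N$.
2. Otherwise, look for $x'=x+(\mathbf 1_e-\mathbf 1_h)/N\in[0,1]^E$ with $\tilde q(x')\le(1-4\eta)\tilde q(x)$. Move to such a point if there is one, and stop if there is none.

After a move of the first kind, (8) gives
$$q\le\frac{(1+\gamma/2)\epsilon}{1-\eta}\exp(W/N)\le(1+\gamma)\epsilon.$$
A move of the second kind multiplies $q$ by at most $1-\eta$. Thus $q(x)\le(1+\gamma)\epsilon\le3/4$ throughout. There are at most $LN$ moves of the first kind, and together they increase $\ln q$ by at most $LW$. Since $q$ starts at its minimum, there are at most $LW/\eta$ moves of the second kind.

We claim that the final point has $x(E)\le\mathsf{OPT}$. Otherwise, increasing coordinates of an optimal certificate gives $x^\star\in[0,1]^E$ with $x^\star(E)=x(E)$ and $q(x^\star)\le\epsilon$. At termination, $q=q(x)\ge(1+\gamma/3)\epsilon$, so $q-\epsilon\ge\gamma q/4$. The concavity of $\ln(1-q)$, from Lemma 3.2, gives
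$$-\nabla q(x)\cdot(x^\star-x)\ge(1-q)\ln\frac{1-\epsilon}{1-q}\ge\frac{q-\epsilon}4\ge\frac{\gamma q}{16}.$$

The vector $x^\star-x$ is a non-negative combination, with total coefficient at most $L$, of directions $\mathbf 1_e-\mathbf 1_h$ with $x_e<1$ and $x_h>0$. In one of these directions, the derivative of $q$ is at most $-\gamma q/(16L)$. A step of length $1/N$ stays in $[0,1]^E$, since all coordinates are multiples of $1/N$. By (8), the second derivative along this step is at most $8W^2q$. Hence
$$q(x')\le q\left(1-\frac\gamma{16LN}+\frac{4W^2}{N^2}\right)\le(1-8\eta)q.$$
This point would pass the test in step 2, a contradiction.

**Rounding:** Choose positive rationals $w'_e$ within $\gamma/(8L)$ of $w_e$. Let $Q$ be the Laplacian of the weights $w'_ex_e$, restricted to the space orthogonal to the constant vectors. It is positive definite, because $q(x)<1$. For a link $e$ with ends $s$ and $t$, put
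$$p_e=\sqrt{w'_e}\;Q^{-1/2}(\mathbf 1_s-\mathbf 1_t).$$
Then $\sum_e x_ep_ep_e^{\mathsf T}=I$. Apply the algorithm of Lau and Zhou with
$$\beta=\frac15\sqrt{\frac{n-1}{\max\{x(E),\,n-1\}}},$$
and let $K=\{e:z_e=1\}$. To make its success probability at least $9/10$ for small $n$ too, first add a constant number of new dimensions, each with one unit vector of coefficient 1. Since $\max\{x(E),n-1\}\le\mathsf{OPT}$, we obtain $|K|\le\mathsf{OPT}+O(\sqrt{n\,\mathsf{OPT}})$.

The Laplacian of the weights $w'_ez_e$ dominates $Q$. So every cut is at least as heavy under $w'_ez_e$ as under $w'_ex_e$. By Theorem 3.1, rounding does not increase the probability of disconnection. Passing from $w$ to $w'$ and back costs a factor of at most $\exp(\gamma/4)$. Therefore
$$1-\Pr[K]\le\exp(\gamma/4)(1+\gamma)\epsilon\le(1+2\gamma)\epsilon.\qquad\square$$

*Remark.* Suppose that all $f_e\ge f_0$ for a constant $f_0>0$. In an optimal certificate, more than half of the nodes have degree at most $4\,\mathsf{OPT}/n$. Corollary 3.3(a), applied to a star, gives $1/2\le(1-f_0^{4\mathsf{OPT}/n})^{\lfloor n/2\rfloor}$. Hence $\mathsf{OPT}=\Omega(n\log n)$, and the ratio in Theorem 7.1 is $1+O(1/\sqrt{\log n})$.

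## 8 Open Problems

For identical capacities, the best ratio achievable in polynomial time lies between 2 and 10, unless $\mathcal P=\mathcal{NP}$. It would also be interesting to determine the least constant that can replace 5 in the last assertion of Theorem 4.2.

For related capacities, Proposition 2.2 depends on meeting the constraint exactly. We do not know whether allowing failure probability $(1+\gamma)\epsilon$ permits a constant ratio in every network, without the restriction of Corollary 6.2(a). Our construction also leaves open the case of messages that fit on only some of the links.

Theorem 7.1 counts links. A constant ratio for arbitrary link costs together with arbitrary failure probabilities remains open. Finally, our proofs use the requirement that messages reach all the nodes. Delivery to a subset of the nodes, even to a single destination, appears to need different methods.
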